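# The Privacy-Utility Trade-off of a Typical Source under Local Information Privacy: Sharp Asymptotics and Efficient Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent observes useful data $Y$, correlated with hidden private data $X$, and discloses $U$ under $\epsilon$-local information privacy (LIP) with $\epsilon\le1$. We study the maximum of $I(U;Y)$ as $K\to\infty$ when $P_{XY}$ is drawn uniformly from all $K\times K$ joint distributions, or more generally has normalized i.i.d. log-concave weights. Let $\sigma$ be the largest singular value of the normalized inverse leakage matrix. If $\epsilon\sqrt K\to0$, then with high probability the maximum is asymptotic to
$$\min\Big\{\frac{\epsilon^2\sigma^2}{\pi},\ \frac1{4\log\min\{K,1/(\epsilon\sqrt K)\}}\Big\}.$$
If $\epsilon\sqrt K\to\infty$, it is asymptotic to $\log(\epsilon^2K)$. In both ranges, randomized polynomial-time designs come within any fixed relative error of the optimum. In the remaining window we determine only the order, which is constant. Thus, for these sources, the quadratic law of information geometry is followed by a polynomially long range in which utility depends only logarithmically on leakage. In the quadratic phase, the existing singular-vector design obtains an $O(1/\log K)$ fraction of the optimum, while thresholding the same vector is asymptotically optimal. We also treat nearly square leakage matrices and local differential privacy.

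## I. Introduction

An agent holds a random variable $Y$ and wishes to tell a user as much as possible about it. The data is correlated with a private variable $X$ that the agent cannot observe, so the disclosure $U$ is generated from $Y$ alone. Under $\epsilon$-LIP, no outcome may change the probability of any value of $X$ by more than a factor $e^{\epsilon}$. We denote the largest possible $I(U;Y)$ by $g_\epsilon$.

In [2], the case $\epsilon=0$ is reduced to a linear program over the vertices of a polytope. In [3], this reduction is extended to LIP and tested on randomly generated joint distributions. The number of vertices can be exponential. In [4], a strong $\chi^2$ criterion is considered, and the utility at small leakage is shown to be $\frac12\epsilon^2\sigma^2$ to leading order, where $\sigma$ is the largest singular value of a matrix $W$ built from the inverse of $P_{X|Y}$.

In [1], Zamani, Sadeghi and Skoglund bring this geometric method to LIP. They scale the top singular vector of $W$ until it meets the privacy constraint, which solves the local problem for binary alphabets. Related designs are developed for multi-level, sparse and $\alpha$-lift constraints in [5]–[7]. Approximation algorithms and hardness results for locally private hypothesis testing appear in [8].

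Two questions remain from [1]. Can a low-complexity design be close to optimal on large alphabets? What happens once the leakage is too large for the local approximation?

In the present work, we answer both for typical sources. For all but a vanishing fraction of the $K\times K$ joint distributions, $\sigma$ has order $K^{3/2}$ and
$$g_\epsilon\sim\begin{cases}\epsilon^2\sigma^2/\pi,&0<\epsilon\le\epsilon_1,\\ 1/(4\log K),&\epsilon_1\le\epsilon\le K^{-3/2},\\ 1/\big(4\log\frac1{\epsilon\sqrt K}\big),&K^{-3/2}\le\epsilon\ll K^{-1/2},\\ \log(\epsilon^2K),&K^{-1/2}\ll\epsilon\le1,\end{cases}$$
where $\epsilon_1=\sigma^{-1}\sqrt{\pi/(4\log K)}$. The converse covers all mechanisms, and each phase has an efficient design. Theorem 1 gives the precise statement.

The main tool is that *every* vector nearly annihilated by the random matrix has approximately Gaussian coordinates, including a sharp bound on its most negative one. For Gaussian matrices, statements of this kind can be approached through [9], but those matrices cannot be joint distributions. Normal vectors of random hyperplanes are studied in [10], where the order of the largest coordinate is found. Delocalization of almost-null vectors is studied in [11], and Gaussianity of almost eigenvectors of random regular graphs in [12]. We need sharp constants, uniformly over all almost-null vectors and at every polynomial scale.

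We borrow several techniques. Sampling columns of the inverse and then applying a central limit theorem is due to Tao and Vu [13]. Sign rounding with the constant $2/\pi$ is familiar from [14]. Projecting a Gaussian vector onto a convex body is due to Rothvoss [15]. Repeated halving is standard in discrepancy theory [16], and we implement it with [17].

## II. System Model and Problem Formulation

Let $|\mathcal Y|=K$ and $|\mathcal X|=K-m$, where $0\le m=o(K)$. We consider
$$g_\epsilon=\sup\Big\{I(U;Y):\ X-Y-U,\ \ e^{-\epsilon}\le\frac{P_{X|U}(x|u)}{P_X(x)}\le e^{\epsilon}\ \ \forall x,u\Big\}.$$
Logarithms are natural.

Fix a log-concave density on $[0,\infty)$ with variance $1$ and mean $\mu$. Let $A$ be a $(K-m)\times K$ matrix with i.i.d. entries from this density, and set
$$P_{XY}(x,y)=A_{xy}\Big/\sum_{x',y'}A_{x'y'}.$$

**Remark 1.** Exponential entries make $P_{XY}$ uniform on the probability simplex. Uniform entries give the ensemble used in the experiments of [3].

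For $m=0$, the leakage matrix is almost surely invertible. As in [1], let $W=[\sqrt{P_Y}]^{-1}P_{X|Y}^{-1}[\sqrt{P_X}]$, where brackets denote diagonal matrices. Let $\sigma$ be its largest singular value and $L^*$ a corresponding unit right singular vector.

The leakage $\epsilon=\epsilon_K\le1$ is a deterministic sequence, with $\epsilon=0$ allowed only if $m\ge1$. Define
$$\kappa=\epsilon\sqrt K,\qquad \Lambda=\log\min\Big\{\frac K{m+1},\frac1\kappa\Big\},$$
and, for $\kappa<1$,
$$G=\begin{cases}\min\{\epsilon^2\sigma^2/\pi,\ 1/(4\Lambda)\},&m=0,\\ 1/(4\Lambda),&m\ge1.\end{cases}$$

We write $|v|$ for the Euclidean norm, $\|v\|_p$ for the $\ell_p$ norm under the *uniform probability measure* on the coordinates, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. An event holds *w.h.p.* if its probability tends to $1$, and *with overwhelming probability* if it fails with probability $O(K^{-p})$ for every $p$. All $o(1)$ terms are uniform over the vectors concerned. Constants $C$ depend only on the entry law. Running times refer to real arithmetic, with singular vectors and convex programs computed to inverse-polynomial accuracy.

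## III. Preliminaries and Background

Let $(Tz)(x)=\mathbb E[z(Y)|X=x]$, so that $T$ is $A$ with its rows normalized. Write $P_{Y|U}(y|u)=P_Y(y)(1+z_u(y))$. Then $z_u\ge-1$, $\mathbb Ez_u(Y)=0$, and LIP reads
$$e^{-\epsilon}\le1+Tz_u\le e^{\epsilon}.\tag{1}$$
Moreover,
$$I(U;Y)=\sum_uP_U(u)\,\mathbb E\varphi(z_u(Y)),\qquad\varphi(s)=(1+s)\log(1+s)-s.\tag{2}$$
We have $\varphi(s)\le s^2$, and $\varphi(s)\le s^2/(2(1-a))$ when $s\ge-a$ and $0\le a<1$.

Conversely, suppose $\mathbb Ez(Y)=0$, $\|z\|_\infty\le1$ and $\|Tz\|_\infty\le1-e^{-\epsilon}$. Since $\varphi(s)+\varphi(-s)\ge s^2$,
$$P_{U|Y}(\pm1|y)=\frac{1\pm z(y)}2\quad\text{is $\epsilon$-LIP and has}\quad I(U;Y)\ge\tfrac12\mathbb Ez(Y)^2.\tag{3}$$

W.h.p., all row and column sums of $A$ are $(1+o(1))\mu K$. Hence both marginals are uniform up to factors $1+o(1)$, which we use without further mention. For $m=0$, we have $W=[\sqrt{P_Y}]T^{-1}[\sqrt{P_X}]^{-1}$, and therefore
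$$\sigma=(1+o(1))\mu K\|A^{-1}\|.\tag{4}$$

We recall the following results.

**(F1)** [18] A log-concave variable has an exponential moment. A linear combination of independent log-concave variables is log-concave, and if its variance is $1$, its density is at most $1$.

**(F2)** [19], [20] Let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^K$. If $\nu(S)\ge\frac12$, then $\nu\{\operatorname{dist}(\cdot,S)>s\}\le2e^{-Ks^2/4}$. For a standard Gaussian vector $\xi$ and a closed set $\mathcal C$,
$$\Pr\{\operatorname{dist}(\xi,\mathcal C)\ge s\}\le e^{-s^2/4}/\Pr\{\xi\in\mathcal C\}.$$
The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

**(F3)** [21, Lemma B.26] If $\xi$ has i.i.d. centered entries with variance $1$ and all moments finite, then $\mathbb E|\xi^TB\xi-\operatorname{tr}B|^p\le C_p\|B\|_F^p$ for every fixed $B$ and $p\ge2$.

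**(F4)** (Yurinskii's coupling [22, Ch. 10].) A sum of independent centered vectors $\xi_i\in\mathbb R^p$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3s$ with probability at most $CB(1+|\log B|/p)$, where $B=ps^{-3}\sum_i\mathbb E|\xi_i|^3$.

**(F5)** [17, Theorem 4] Let $v_j\in\mathbb R^r$, $f_0\in[-1,1]^r$, and $c_j\ge0$ with $\sum_je^{-c_j^2/16}\le r/16$. For small $\tau>0$, a randomized algorithm, polynomial in the dimensions and $1/\tau$, finds with probability at least $0.1$ a point $f\in[-1,1]^r$ such that $|\langle f-f_0,v_j\rangle|\le c_j|v_j|$ for all $j$, and $|f_i|\ge1-\tau$ for at least $r/2$ indices.

## IV. Main Results

We first describe the directions in which a posterior can move with little leakage. We then derive the upper bounds and give three designs that meet them.

### A. Almost-Null Vectors

Call $z\ne0$ *$\theta$-null* if $|Az|\le\theta\sqrt K|z|$. Call a vector *$\delta$-Gaussian* if the empirical distribution of its coordinates is within Wasserstein-2 distance $\delta$ of $N(0,1)$. Let
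$$\Sigma_\theta=\Big(I+\frac{A^TA}{\theta^2K}\Big)^{-1}.$$
For $m=0$, all results of this subsection also apply to $A^T$.

**Lemma 1.** *Fix $\delta>0$. Let $\theta\le\frac12$, and let $d=\theta K>0$ satisfy $d^2\ge K^\delta(m+d)$. With overwhelming probability, for all $y$,*
$$(1-\theta-o(1))\theta\le(\Sigma_\theta)_{yy}\le(1+o(1))(\theta+m/K).$$
*If $m\ge K^\delta$, then with overwhelming probability the orthogonal projection onto $\ker A$ has all diagonal entries at most $(1+o(1))m/K$.*

*Proof.* See Appendix A. ∎

The next result is the main step of the converse.

**Proposition 1.** *For every $\delta\in(0,\frac12)$ there is $\theta_0>0$ with the following property. If $K^{\delta-1}\le\theta\le\theta_0$ and $m\le\theta K$, then w.h.p. every $\theta$-null $w$ with $\|w\|_2=1$ is $\delta$-Gaussian and satisfies*
$$\min_yw_y\le-(1-\delta)\sqrt{2\log(1/\theta)}.$$

*Proof.* See Appendix B. ∎

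**Corollary 1.** *Let $\theta\to0$ and $m\le\theta K$. W.h.p., every $\theta$-null $z$ satisfies:*

*(a) $z/\|z\|_2$ is $o(1)$-Gaussian;*

*(b) $-\min_yz_y\ge(1-o(1))\|z\|_2\sqrt{2\log\min\{K,1/\theta\}}$;*

*(c) if $z\ge-1$, then $\mathbb E\varphi(z(Y))\le(\frac12+o(1))\|z\|_2^2$.*

*Proof.* For (a) and (b), apply Proposition 1 with $\max\{\theta,K^{\delta-1}\}$ and let $\delta\to0$ slowly. In (c), part (b) gives $v=\|z\|_2=o(1)$. By (a), the coordinates with $z_y<-\sqrt v$ contribute $o(v^2)$ to $\|z\|_2^2$. Use $\varphi(s)\le s^2$ on these coordinates and $\varphi(s)\le s^2/(2(1-\sqrt v))$ on the others. ∎

**Lemma 2.** *For $m=0$, both $\|A^{-1}\|_F/\sqrt K$ and $\sqrt K/\|A^{-1}\|$ are bounded in probability. By (4), so are $\sigma/K^{3/2}$ and its reciprocal.*

For a subspace $V$, let $R(V)=\max_{0\ne v\in V}\|v\|_\infty^2/\|v\|_2^2$.

**Lemma 3.** *Fix an integer $k\ge1$ and $\delta>0$.*

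*(a) If $m=k$, then $\mathbb E\big(R(\ker A)-(2+\delta)\log K\big)_+\to0$.*

*(b) If $m=0$, then w.h.p. every $z$ satisfies*
$$\|z\|_\infty^2\le(2+\delta)\log K\,\Big(\|z\|_2^2+\frac{\|Az\|_\infty^2\|A^{-1}\|_F^2}k\Big).$$

*Proof.* Lemmas 2 and 3 are proved in Appendix C. ∎

### B. Upper Bounds

**Lemma 4.** *For $m=0$, w.h.p. every $z$ satisfies $\|z\|_2\le(\sqrt{2/\pi}+o(1))\,\sigma\|Tz\|_\infty$.*

*Proof.* Normalize $\|Tz\|_\infty=1$. We may assume $v=\|z\|_2\ge\sigma/2$. With $u=A^{-T}z$,
$$v^2=\tfrac1K\langle u,Az\rangle\le(1+o(1))\mu K\|u\|_1.\tag{5}$$
In particular, $\|u\|_2\ge v^2/(2\mu K)$. Thus $u$ is $(2\mu\sqrt K/v)$-null for $A^T$, and by Lemma 2 this parameter is w.h.p. at most $K^{-1/2}$. Corollary 1(a) gives
$$\|u\|_1=(\sqrt{2/\pi}+o(1))\|u\|_2\le(\sqrt{2/\pi}+o(1))\|A^{-1}\|v.$$
Substitute this into (5) and use (4). ∎

**Proposition 2.** *W.h.p., $g_\epsilon\le\log(3+C\kappa^2)$. If $\kappa\to0$, then w.h.p. $g_\epsilon\le(1+o(1))G$.*

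*Proof.* By (2), it suffices to bound $\mathbb E\varphi(z)$ for each nonzero $z=z_u$. Let $v=\|z\|_2$. By (1), $\|Tz\|_\infty\le2\epsilon$, so $z$ is $(4\mu\kappa/v)$-null.

Apply Proposition 1 with $\delta=\frac14$ and a constant $\theta$ so small that its bound on $\min w_y$ is at most $-1$. If $v\ge4\mu\kappa/\theta$, then $-1\le\min z_y\le-v$. Hence $v\le\max\{1,C\kappa\}$ in all cases. Jensen's inequality gives $\mathbb E\varphi(z)\le\log(1+\mathbb Ez^2)\le\log(1+2v^2)$, which proves the first claim.

Now let $\kappa\to0$. If $v^2\le G$, use $\varphi(s)\le s^2$. Otherwise $z$ is $\theta$-null for
$$\theta=\max\Big\{8\mu\kappa\sqrt\Lambda,\ \frac{m+1}K,\ \frac{8\mu\log K}K\Big\},$$
where for $m=0$ we used that w.h.p. $\sigma\ge K^{3/2}/\log K$. Here $\theta\to0$ and $\log\min\{K,1/\theta\}\ge(1-o(1))\Lambda$.

Since $z\ge-1$, Corollary 1(b) gives $v^2\le(1+o(1))/(2\Lambda)$. For $m=0$, Lemma 4 and (1) also give $v^2\le(2+o(1))\epsilon^2\sigma^2/\pi$. Thus $v^2\le(2+o(1))G$, and Corollary 1(c) completes the proof. ∎

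### C. First Design: Thresholding the Singular Vector

Let $m=0$ and $\ell(x)=L^*(x)/\sqrt{P_X(x)}$. Let $c$ be a median of $\ell(X)$, and put $b(x)=\operatorname{sign}(\ell(x)-c)$. Where $\ell(x)=c$, choose $b(x)\in[-1,1]$ so that $\mathbb Eb(X)=0$. Set
$$z=T^{-1}b,\qquad\alpha=\min\{1-e^{-\epsilon},\ 1/\|z\|_\infty\},$$
and use $\alpha z$ in (3). This mechanism is $\epsilon$-LIP for every invertible source.

**Proposition 3.** *If $m=0$ and $\epsilon\to0$, this mechanism has w.h.p.*
$$I(U;Y)\ge(1-o(1))\min\Big\{\frac{\epsilon^2\sigma^2}\pi,\frac1{4\log K}\Big\}.$$
*If $m\ge1$, solving one linear system gives a binary mechanism with zero leakage and, w.h.p., utility at least $(1-o(1))/(4\log K)$.*

*Proof.* Since $W^{-1}=[\sqrt{P_X}]^{-1}P_{XY}[\sqrt{P_Y}]^{-1}$ and $|W^{-T}L^*|=1/\sigma$, the vector $\ell$ is $(2\mu\sqrt K/\sigma)$-null for $A^T$. By Lemma 2, this parameter is w.h.p. at most $(\log K)/K$. Corollary 1(a) gives
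$$\mathbb E[b(X)\ell(X)]=\mathbb E|\ell(X)-c|\ge\sqrt{2/\pi}-o(1).$$
Consequently,
$$(\mathbb Ez(Y)^2)^{1/2}=|W[\sqrt{P_X}]b|\ge\sigma\,\mathbb E[b\ell]\ge(\sqrt{2/\pi}-o(1))\sigma.\tag{6}$$
Also $\|Az\|_\infty\le2\mu K$. By Lemma 2, the ratio $\|Az\|_\infty^2\|A^{-1}\|_F^2/\|z\|_2^2$ is therefore bounded in probability. Since $k$ and $\delta$ in Lemma 3(b) are arbitrary, w.h.p.
$$\|z\|_\infty^2\le(2+o(1))\|z\|_2^2\log K.$$
The first claim follows from (3) and (6).

For $m\ge1$, take a null vector of the first $K-m+1$ columns of $A$, extend it by zeros, and scale it to $\|z\|_\infty=1$. Then $Tz=0$ and $\mathbb Ez(Y)=0$. Lemma 3(a) with $k=1$ gives $\|z\|_2^2\ge(1-o(1))/(2\log K)$ w.h.p. Apply (3). ∎

### D. Second Design: Projecting a Gaussian Vector

At larger leakage, many singular directions are available. We combine them to reduce the largest coordinate of $z$.

**Proposition 4.** *For every $\delta\in(0,\frac1{20})$ there is $\kappa_0>0$ with the following property. If $\beta=\max\{\kappa,m/K\}$ lies in $[K^{\delta-1},\kappa_0]$, then one convex quadratic program with a random input yields w.h.p. a binary $\epsilon$-LIP mechanism with*
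$$I(U;Y)\ge\frac{1-12\delta}{4\log(1/\beta)}.$$

*Proof.* First let $m=0$. Put
$$\theta=\mu\delta\kappa/12,\quad d=\theta K,\quad t=(1+\delta)\sqrt{2\log(1/\theta)},\quad Q=\Sigma_\theta\Sigma_{\theta/\delta}.$$
The singular value decomposition of $A$ shows that
$$0\preceq Q=\frac{\Sigma_\theta-\delta^2\Sigma_{\theta/\delta}}{1-\delta^2}\preceq\Sigma_\theta\preceq I,\qquad AQA^T\preceq\theta^2K\,\Sigma'_{\theta/\delta},$$
where $\Sigma'$ is defined from $A^T$. For small $\kappa_0$, Lemma 1 gives
$$\operatorname{tr}Q\ge(1-2\delta)d,\qquad Q_{yy}\le(1+o(1))\theta,\qquad(AQA^T)_{xx}\le2\theta^3K/\delta.\tag{7}$$
Define the polytope
$$\mathcal C=\big\{\xi:\ \|Q^{1/2}\xi\|_\infty\le t\sqrt\theta,\ \ \|AQ^{1/2}\xi\|_\infty\le t\sqrt{2\theta^3K/\delta}\big\}.$$
By (7), each of its $2K$ slabs has Gaussian measure at least $1-\theta^{1+\delta}$. By (F2), $\mathcal C$ has measure at least $\exp(-4\theta^\delta d)$.

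Draw a standard Gaussian $\xi$, and let $\xi'$ be its Euclidean projection onto $\mathcal C$. Choose $\kappa_0$ so that $\theta^\delta\le\delta^2/32$. Since $d\to\infty$, (F2) gives $|\xi-\xi'|\le\delta\sqrt d$ w.h.p. Chebyshev's inequality gives $|Q^{1/2}\xi|^2\ge(1-3\delta)d$ w.h.p. Hence $z_0=Q^{1/2}\xi'/(t\sqrt\theta)$ satisfies
$$\|z_0\|_\infty\le1,\qquad\|z_0\|_2\ge\frac{1-4\delta}t,\qquad\|Tz_0\|_\infty\le\frac{\theta\sqrt{2K/\delta}}{\mu K/2}\le\frac\epsilon4.$$
In particular, $|\mathbb Ez_0(Y)|\le\epsilon/4$. The vector $z=(z_0-\mathbb Ez_0(Y))/(1+\epsilon)$ is therefore admissible in (3). Since $\epsilon t\to0$, its utility is at least $(1-o(1))(1-4\delta)^2/(2t^2)$. For small $\kappa_0$ we have $\log(1/\theta)\le(1+\delta)\log(1/\kappa)$, and the claim follows.

If $m\ge1$ and $\beta=\kappa$, construct $z_0$ from the first $K-m$ columns and extend it by zeros. This loses a factor $1-o(1)$. If $\beta=m/K$, take $\theta=m/K$ and let $Q$ be the projection onto $\ker A$. Then (7) holds by Lemma 1, and the same argument gives $z_0$ with $Tz_0=0$. ∎

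**Remark 2.** The designer needs only $P_{XY}$ and $\mu$. Replacing $A$ by $\mu K(K-m)P_{XY}$ changes $\theta$ by a factor $1+o(1)$. This does not affect Lemma 1, because $\Sigma_\theta$ is increasing in $\theta$.

### E. Third Design: Repeated Halving

**Proposition 5.** *There is a constant $C$ such that, if $\kappa\ge C$, a randomized polynomial-time algorithm finds w.h.p. a function $U$ of $Y$ that is $\epsilon$-LIP and satisfies*
$$I(U;Y)\ge\log\kappa^2-3\log\log\kappa-C.$$

*Proof.* By (F1) and a fourth-moment bound, there is $c>0$ such that w.h.p. $\sum_ye^{cA_{xy}}\le2K$ for all $x$. The $j$-th largest entry in each row is then at most $c^{-1}\log(2K/j)$.

Let $\mathcal P$ consist of the rows of $T$ and the uniform distribution on $\mathcal Y$. On any $r$ columns, each $p\in\mathcal P$ has Euclidean norm at most $C\sqrt r\log(2K/r)/K$.

Given $S\subseteq\mathcal Y$ of size $r$, apply (F5) with $f_0=0$, $c_j=4\sqrt{\log(32K/r)}$ and $\tau=1/K$, repeating until it succeeds. Continue from the resulting point on the coordinates not yet within $\tau$ of $\pm1$, whose number at least halves each time. Finally round to signs, which costs at most $1/K$. Summing the errors gives $f\in\{\pm1\}^S$ with
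$$\Big|\sum_{y\in S}f_yp(y)\Big|\le\Delta(r):=\frac{C\sqrt r\log^{3/2}(32K/r)}K\qquad\forall p\in\mathcal P.$$
The function $\Delta$ is increasing for $r\le K$. Split $S$ according to $f$, and iterate starting from $\mathcal Y$.

Suppose that cells at each depth $i<j$ have size at most $2K/2^i$. Then each cell $S$ at depth $j$ satisfies
$$|2^jp(S)-1|\le\sum_{i<j}2^i\Delta\big(\min\{K,2K/2^i\}\big)\le\frac{C_12^{j/2}j^{3/2}}{\sqrt K}.$$
Stop at the largest $j$ with $C_12^{j/2}j^{3/2}\le\kappa/3$. Up to this depth the error is at most $\epsilon/3$, so the size assumption holds inductively by taking $p$ uniform.

Let $U$ be the cell containing $Y$. Then $P_{U|X}(u|x)\in2^{-j}[1-\epsilon/3,1+\epsilon/3]$, which implies $\epsilon$-LIP. Moreover, $I(U;Y)=H(U)\ge j\log2-\epsilon/3$. Maximality of $j$ gives the claim. ∎

### F. The Trade-off

We now combine the bounds.

**Theorem 1.** *For the random source of Section II, with $m=o(K)$ and $\epsilon\le1$, the following hold.*

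1. *If $\kappa\to0$, then $g_\epsilon/G\to1$ in probability.*
2. *If $\kappa$ stays in a compact subset of $(0,\infty)$, then w.h.p. $g_\epsilon$ lies between two positive constants.*
3. *There is a constant $C$ such that, if $\kappa\ge C$, then w.h.p.*
$$\log\kappa^2-3\log\log\kappa-C\le g_\epsilon\le\log\kappa^2+C.$$

*In case 1, for every fixed $\delta>0$, a binary $\epsilon$-LIP mechanism with utility at least $(1-\delta)g_\epsilon$ is found w.h.p. in randomized polynomial time. The lower bounds in cases 2 and 3 are also attained in randomized polynomial time.*

*Proof.* All upper bounds follow from Proposition 2. For case 1, fix $\delta$. If $\max\{\kappa,m/K\}\ge K^{\delta-1}$, Proposition 4 gives utility at least $(1-12\delta-o(1))G$. Otherwise $\Lambda\ge(1-\delta-o(1))\log K$, and Proposition 3 gives at least $(1-\delta-o(1))G$. Since $\delta$ is arbitrary, case 1 follows.

For case 2, apply Proposition 4 with the possibly smaller leakage $\min\{\kappa,\kappa_0\}/\sqrt K$. Case 3 follows from Proposition 5. ∎

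## V. Discussion

### A. Geometrical Interpretation

A perturbation $z$ faces two constraints: $Tz$ must lie in a small box, and $1+z$ must be nonnegative. In the quadratic phase only the box matters. The design of [1] stops when it first touches a face, whereas thresholding moves essentially to a corner.

For $\epsilon_1\le\epsilon\ll K^{-1/2}$, nonnegativity limits the utility. Every direction with small leakage has a Gaussian lower tail, which reaches $-1$ while most coordinates are still small. Additional leakage allows roughly a $\kappa$ fraction of the coordinates to be flattened. This explains the logarithmic dependence on $\epsilon$.

### B. Comparison with the Singular-Vector Design

**Corollary 2.** *Let $m=0$ and $\kappa\to0$. W.h.p., every $\epsilon$-LIP mechanism whose vectors $Tz_u$ are all multiples of $\ell$ has utility at most $(1+o(1))\epsilon^2\sigma^2/(4\log K)$. If $\epsilon\le\epsilon_1$, this is at most a $(\pi+o(1))/(4\log K)$ fraction of $g_\epsilon$.*

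*Proof.* As in Proposition 3, $\ell$ is w.h.p. $((\log K)/K)$-null for $A^T$. Corollary 1(b) gives $\|\ell\|_\infty\ge(1-o(1))\sqrt{2\log K}$. By (1),
$$\|z_u\|_2^2\le(1+o(1))\frac{\epsilon^2\sigma^2}{2\log K}.$$
Each nonzero $z_u$ is a multiple of $T^{-1}\ell$, which is $(2\mu\sqrt K/\sigma)$-null. Apply Corollary 1(c) and Theorem 1. ∎

Both LIP designs of [1] are of this form. In contrast, the optimal utility in the quadratic phase is asymptotically $2/\pi$ times the value $\frac12\epsilon^2\sigma^2$ of [4]. On typical sources, the logarithmic loss is therefore caused by scaling the singular vector, and LIP itself costs only a constant factor.

### C. Local Differential Privacy and Max-lift

Local differential privacy (LDP) requires $P_{U|X}(u|x)\le e^\epsilon P_{U|X}(u|x')$ for all $x,x',u$.

**Corollary 3.** *Theorem 1 holds under $\epsilon$-LDP, with $\epsilon^2\sigma^2/\pi$ replaced by $\epsilon^2\sigma^2/(4\pi)$ in $G$.*

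*Proof.* The lower bounds follow because $(\epsilon/2)$-LIP implies $\epsilon$-LDP. Since $\epsilon$-LDP implies $\epsilon$-LIP, only the quadratic upper bound needs a new argument.

Under LDP, the values of $Tz_u$ lie in an interval that contains $0$ and has length at most $e^\epsilon-1$. Hence $\|T(z_u-c)\|_\infty\le(e^\epsilon-1)/2$ for some constant $c$ with $|c|\le\epsilon$. Lemma 4 and $\sigma\to\infty$ give
$$\|z_u\|_2\le(\sqrt{2/\pi}+o(1))\epsilon\sigma/2.$$
The proof of Proposition 2 now applies with $\theta$ doubled. ∎

Our LIP mechanisms also satisfy the max-lift constraint. Our converse uses both sides of (1), and we do not claim it for max-lift.

## VI. Example

**Example 1.** Let $P_{XY}$ be uniform on the $K\times K$ simplex, and let $\epsilon=K^{-a}$. Theorem 1 gives the following values.

| Exponent | Optimal utility | Design |
|---|---|---|
| $a>3/2$ | $\sim\epsilon^2\sigma^2/\pi$, of order $K^{3-2a}$ | thresholding |
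| $a=3/2$ | $\sim1/(4\log K)$ | thresholding |
| $1/2<a<3/2$ | $\sim1/((4a-2)\log K)$ | projection |
| $a=1/2$ | constant order | projection |
| $0\le a<1/2$ | $\sim(1-2a)\log K$ | halving |

Reducing the leakage from $K^{-1}$ to $K^{-3/2}$ asymptotically halves the utility, whereas a quadratic law would divide it by $K$. If $X$ has one symbol fewer than $Y$, utility $(1+o(1))/(4\log K)$ is available with no leakage at all.

## VII. Conclusion

For random square and nearly square sources with i.i.d. log-concave weights, we have found the leading term of the optimal LIP and LDP utility for $\epsilon\le1$ outside the window $\epsilon\asymp K^{-1/2}$. It can be approached in polynomial time, without enumerating vertices. The exact value inside the window and a matching converse for max-lift remain open.

## Appendix A

### Proof of Lemma 1

Let $\eta^2=\theta^2K$, let $a_y$ be column $y$ of $A$, and define
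$$B_y=\eta^2(\eta^2I+AA^T-a_ya_y^T)^{-1},\qquad H=\eta^2\operatorname{tr}(\eta^2I+AA^T)^{-1}.$$
The matrix $B_y$ is independent of $a_y$, and $0\preceq B_y\preceq I$. The Sherman–Morrison formula and interlacing give
$$(\Sigma_\theta)_{yy}=\frac{\eta^2}{\eta^2+a_y^TB_ya_y},\qquad\operatorname{tr}\Sigma_\theta=H+m,\qquad|\operatorname{tr}B_y-H|\le1.\tag{8}$$

Put $\rho=\delta/10$. All estimates below hold with overwhelming probability, simultaneously in $y$.

We first control the mean of $a_y$. Let $\bar a$ be the average of the other columns. Since $AA^T-a_ya_y^T\succeq(K-1)\bar a\bar a^T$, we have $\bar a^TB_y\bar a\le\eta^2/(K-1)\le1$. All moments of $|\bar a-\mu\mathbf 1|^2$ are bounded, so this quantity is at most $K^\rho$. It follows that $\mu^2\mathbf 1^TB_y\mathbf 1=O(K^\rho)$.

Apply (F3) to $a_y-\mu\mathbf 1$, using $\|B_y\|_F^2\le H+1$, and bound the cross term by Cauchy–Schwarz. This gives
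$$a_y^TB_ya_y=H+O(K^\rho\sqrt{H+1}).$$

If $H\le K^{3\rho}$, summing (8) over $y$ yields
$$(m+K^{3\rho})(\eta^2+CK^{3\rho})\ge K\eta^2=d^2.$$
This is impossible for large $K$: the left side is $o(d^2)$, because $m=o(K)$, $d\ge K^\delta$ and $d^2\ge K^\delta m$.

Therefore $H>K^{3\rho}$ and $a_y^TB_ya_y=(1+o(1))H$. By (8),
$$(\Sigma_\theta)_{yy}=(1+o(1))\frac{H+m}K,\qquad(H+m)(H+\eta^2)=(1+o(1))d^2.$$
The second identity implies $H\le(1+o(1))d$ and $H+m+\eta^2\ge(1-o(1))d$. Since $\eta^2=\theta d$, the first claim follows.

The projection onto $\ker A$ is dominated by every $\Sigma_\theta$. Taking $d=m/\log K$ and replacing $\delta$ by $\delta/2$ proves the second claim. ∎

## Appendix B

### Proof of Proposition 1

Let $d=\theta K$, $\eta^2=\theta^2K$, $n=K-m$ and $\gamma=N(0,\Sigma_\theta)$. We first show that directions which are very rare on the sphere are also rare under $\gamma$. We then show that one non-Gaussian almost-null vector would give such directions too much $\gamma$-measure.

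**Step 1: comparison with the sphere.** Let $\Omega$ be the set of unit vectors with $\|\omega\|_\infty\le a_0$, where $a_0$ is a small constant. We claim that for every deterministic Borel set $S\subseteq\Omega$ and large $K$, with probability at least $1-2/K$,
$$\gamma\{z:|z|\ge1,\ z/|z|\in S\}\le K^3e^d\,\nu(S)^{1/2}.\tag{9}$$

Let $p_\eta$ be the $N(0,\eta^2)$ density. The left side of (9) equals $D^{1/2}Z$, where
$$D=\det(\eta^2I+AA^T),\qquad Z=(2\pi)^{-m/2}\int_{|z|\ge1,\ z/|z|\in S}e^{-|z|^2/2}\prod_xp_\eta((Az)_x)\,dz.$$

A minor of order $k$ has expected square $k!(1+k\mu^2)$. The Cauchy–Binet formula gives
$$\mathbb ED\le(1+K\mu^2)\sum_{j=0}^n\eta^{2j}\binom nj\frac{K!}{(m+j)!}\le(1+K\mu^2)\frac{K!}{m!}\sum_j\frac{d^{2j}}{j!^2}\le(1+K\mu^2)\frac{K!}{m!}e^{2d}.\tag{10}$$

To bound $\mathbb EZ$, let $\chi$ be the characteristic function of an entry. For $|u|\le u_0$, a small constant, we have $|\chi(u)|\le e^{-u^2/2+Cu^4}\le e^{-u^2/4}$. For $|u|>u_0$, we have $|\chi(u)|\le q$ for some $q<1$. Also $\chi\in L^2$ by (F1). Splitting the integral at $|st|=u_0$, we get for $0<|s|\le\frac12$
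$$\int|\chi(st)|^{1/s^2}dt\le\int\big(e^{-t^2/2}+Cs^2t^4e^{-t^2/4}\big)dt+\frac{Cq^{1/s^2-2}}{|s|}\le\sqrt{2\pi}\,e^{C_0s^2}.$$

Now use Fourier inversion and Hölder's inequality with exponents $1/\omega_y^2$, as in [23]. For $\omega=z/|z|\in\Omega$, the density of $(Az)_x$ is at most
$$\frac{\exp(C_0\sum_y\omega_y^4)}{\sqrt{2\pi}\,|z|}.$$
This also bounds $\mathbb Ep_\eta((Az)_x)$. By independence of the rows and polar coordinates,
$$\mathbb EZ\le c_K\int_1^\infty r^{m-1}e^{-r^2/2}dr\int_Se^{C_0K\sum_y\omega_y^4}d\nu,\qquad c_K=\frac{2^{1-K/2}}{\Gamma(K/2)}.$$
The radial integral is at most $2^{(m-1)/2}\Gamma(\frac{m+1}2)\le2\sqrt{m!}$, and $K!\,c_K^2\le K^{3/2}$. Both estimates follow from the duplication formula.

For the spherical integral, write $\omega=\xi/|\xi|$ with $\xi$ standard Gaussian. The event $K/2\le|\xi|^2\le2K$ is independent of $\omega$ and has probability at least $\frac12$. Hence
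$$\int_\Omega e^{2C_0K\sum\omega_y^4}d\nu\le2\Big(\mathbb E\big[e^{8C_0\xi_1^4/K};\ \xi_1^2\le2Ka_0^2\big]\Big)^K.$$
Choose $a_0\le\frac12$ with $16C_0a_0^2\le\frac14$. Since $e^u\le1+ue^u$, the last expectation is at most $1+(8C_0/K)\mathbb E[\xi_1^4e^{\xi_1^2/4}]$. The right side is therefore bounded. By Cauchy–Schwarz,
$$\mathbb EZ\le Cc_K\sqrt{m!}\,\nu(S)^{1/2}.\tag{11}$$
With probability at least $1-2/K$, both $D$ and $Z$ are at most $K$ times their expectations. Now (10) and (11) give (9).

**Step 2: a rare set of directions.** Put $t=\sqrt{2\log(1/\theta)}$ and $M=100/\delta$. Throughout, $\theta_0$ is sufficiently small in terms of $\delta$ and $a_0$.

Let $S_0$ be the closed set of unit vectors $\omega$ such that $\sqrt K\omega$ is $(\delta/4)$-Gaussian and has at least $\theta^{1-\delta/4}K$ coordinates not exceeding $-(1-\delta/4)t$. We have
$$\Pr\{\xi_1\le-(1-\delta/5)t\}\ge2\theta^{1-\delta/4},$$
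and $\theta K\to\infty$. Chebyshev's inequality and the law of large numbers give $\nu(S_0)\ge\frac12$ for large $K$.

Let $S=\{\omega\in\Omega:\operatorname{dist}(\omega,S_0)>10M\sqrt\theta\}$. By (F2), $\nu(S)\le2e^{-25M^2d}$. Since $d\ge K^\delta$, (9) and Lemma 1 show that w.h.p.
$$\gamma\{|z|\ge1,\ z/|z|\in S\}\le e^{-10M^2d},\qquad\max_y(\Sigma_\theta)_{yy}\le3\theta.\tag{12}$$
Fix any $A$ satisfying (12).

**Step 3: shifting by an almost-null vector.** Let $\mathcal E$ be the set of vectors $\sqrt\theta\zeta$ such that $\|\zeta\|_2\le3$, $\|\zeta\|_\infty\le\log K$, and at most $\theta K$ coordinates have $|\zeta_y|>3t$. Under $\gamma$, each $\zeta_y$ has variance at most $3$. The three conditions fail with probabilities at most $\frac13$, $o(1)$ and $\theta^2$, so $\gamma(\mathcal E)\ge\frac12$.

Let $w$ be any $\theta$-null vector with $\|w\|_2=1$. Then $w^T\Sigma_\theta^{-1}w\le2K$, and by Cauchy–Schwarz
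$$w_y^2\le(\Sigma_\theta)_{yy}\,w^T\Sigma_\theta^{-1}w\le6\theta K.$$
Put $h=M\sqrt\theta w$. The likelihood ratio of $N(h,\Sigma_\theta)$ with respect to $\gamma$ has second moment $\exp(h^T\Sigma_\theta^{-1}h)\le e^{2M^2d}$. Another use of Cauchy–Schwarz gives
$$\gamma(\mathcal E+h)\ge\tfrac14e^{-2M^2d}.$$

For every point $\sqrt\theta(\zeta+Mw)$ of $\mathcal E+h$, the number $s=\|\zeta+Mw\|_2$ lies in $[M-3,M+3]$. The point has length $s\sqrt d\ge1$, and its direction lies in $\Omega$ by the bounds on $\|\zeta\|_\infty$ and $\|w\|_\infty$. By (12), at least one such direction is outside $S$. Thus, for some $\zeta$ as above,
$$\zeta+Mw=s(f+r),\qquad f\in\sqrt KS_0,\qquad\|r\|_2\le10M\sqrt\theta.$$
It follows that $\|w-f\|_2\le6/M+20M\sqrt\theta\le\delta/2$, so $w$ is $\delta$-Gaussian.

Finally, at most $(100M^2+1)\theta K<\theta^{1-\delta/4}K$ coordinates have $|r_y|>1$ or $|\zeta_y|>3t$. Some other coordinate has $f_y\le-(1-\delta/4)t$, and there
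$$w_y\le-(1-\delta/4)t+1+6t/M\le-(1-\delta)t.\qquad∎$$

## Appendix C

For $m=0$, let $c_x$ be column $x$ of $A^{-1}$, and let $F=\|A^{-1}\|_F$.

### Proof of Lemma 2

The number $1/|c_x|$ is the distance from row $x$ of $A$ to the span of the other rows. By (F1),
$$\Pr\{|c_x|\ge\lambda\}\le2/\lambda.\tag{13}$$

A row $v$ of $A^{-1}$ with $|v|\ge1$ is $K^{-1/2}$-null for $A^T$. By Corollary 1(a), w.h.p. all such rows satisfy $\sum_x|v_x|\ge\sqrt K|v|/2$. If $F^2\ge2K$, Minkowski's inequality then gives
$$\sum_x|c_x|\ge\Big(\sum_v\Big(\sum_x|v_x|\Big)^2\Big)^{1/2}\ge\tfrac12\sqrt{K(F^2-K)}\ge\tfrac13\sqrt KF.$$
Since $\sum_x|c_x|^2=F^2$, at least $K/36$ columns have $|c_x|\ge F/(6\sqrt K)$. By (13) and Markov's inequality, for $\lambda\ge2$,
$$\Pr\{F\ge\lambda\sqrt K\}\le432/\lambda+o(1).$$

For the other bound, fix $x\ne x'$. Let the columns of $N$ be an orthonormal basis of the kernel of the other $K-2$ rows. Let $u,u'\in\mathbb R^2$ be the images of rows $x,x'$ under $N^T$. Inverting a $2\times2$ matrix gives
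$$|\langle c_x,c_{x'}\rangle|=\frac{|\langle u,u'\rangle|}{\det(u,u')^2}\ge\frac{|\langle u,u'\rangle|}{|u|^2|u'|^2}.$$
The matrix $N^T$ annihilates the average of the other rows, so $\mu^2\mathbb E|N^T\mathbf 1|^2\le K/(K-2)$. Hence $\mathbb E|u|^2=\mathbb E|u'|^2\le4$. By (F1), $\Pr\{|\langle u,u'\rangle|\le|u|/\lambda\}\le2/\lambda$.

Therefore $|\langle c_x,c_{x'}\rangle|\ge\lambda^{-4}$ with probability at least $1-10/\lambda$. With probability at least $1-20/\lambda$, this holds for at least half of all pairs, and then
$$\|A^{-1}\|F\ge\|A^{-T}A^{-1}\|_F\ge K/(2\lambda^4).$$
Combining this with the bound on $F$ completes the proof. ∎

### Proof of Lemma 3

**(a)** Let $p=\lceil K^{1/100}\rceil$. Let the columns of the $K\times p$ matrix $N$ be an orthonormal basis of the kernel of the first $K-p$ rows of $A$. By Lemma 1, with overwhelming probability the rows $n_y$ of $N$ satisfy $|n_y|^2\le(1+o(1))p/K$. Condition on such an $N$.

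Let $A'$ consist of the remaining $p-k$ rows, so that $\ker A=N\ker(A'N)$. The rows of $A'N$ are i.i.d. with identity covariance. Apply (F4) to each centered row with $s=K^{-1/10}$, for which $B=O(p^{5/2}K^{-1/5})$. Except with probability $O(K^{-0.16})$,
$$A'N=\mu\mathbf 1\mathbf 1^TN+\Xi+E,\qquad\|E\|\le3\sqrt p\,K^{-1/10},$$
where $\Xi$ is a standard Gaussian matrix.

Multiply on the left by a fixed $(p-k-1)\times(p-k)$ matrix whose rows are orthonormal and orthogonal to $\mathbf 1$. This removes the mean and turns $\Xi$ into a standard Gaussian matrix $\Xi'$. Its kernel $V$ is a uniformly random subspace of $\mathbb R^p$ of dimension $j=k+1$.

The bound (13) also holds for a square Gaussian submatrix of $\Xi'$. A union bound with $\lambda=p^{3/2}$ shows that the least singular value of $\Xi'$ is at least $p^{-2}$, except with probability $2p^{-1/2}$. Every unit vector $u\in\ker(A'N)$ is then within distance $3p^{5/2}K^{-1/10}=o(p^{-1/2})$ of $V$.

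Let $\Pi_V$ be the projection onto $V$. The random projection bound [24, Lemma 2.2] states that, for $\tau>j$,
$$\Pr\{|\Pi_Vn_y|^2\ge\tau|n_y|^2/p\}\le(e\tau/j)^{j/2}e^{-\tau/2}.$$
Take $\tau=(2+\delta/2)\log K$ and a union bound over $y$. For some $c\in(0,1)$, with probability at least $1-K^{-c}$, all such $u$ and all $y$ satisfy
$$K\langle n_y,u\rangle^2\le(2+\delta)\log K.$$
This says that $R(\ker A)\le(2+\delta)\log K$.

It remains to control the exceptional event. Lemma 1, applied to the first $K-\lceil K^{c/2}\rceil$ rows, gives $R(\ker A)\le2K^{c/2}$ with overwhelming probability. Always $R(\ker A)\le K$. The expected excess is therefore at most $2K^{-c/2}+o(1)$.

**(b)** For a $k$-subset $J$ of the rows, let $V_J=\operatorname{span}\{c_x:x\in J\}$. This is the kernel of the rows outside $J$. By part (a) with $\delta/2$ and Markov's inequality, w.h.p.
$$\mathbb E_JR(V_J)\le(2+\delta)\log K,$$
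where $J$ is uniformly distributed. Given $z$, define
$$z_J=\frac Kk\sum_{x\in J}(Az)_xc_x\in V_J.$$
Then $\mathbb E_Jz_J=z$, and the variance bound for sampling without replacement gives
$$\mathbb E_J\|z_J\|_2^2\le\|z\|_2^2+\|Az\|_\infty^2F^2/k.$$
Finally, by convexity and Cauchy–Schwarz,
$$\|z\|_\infty^2\le(\mathbb E_J\|z_J\|_\infty)^2\le\mathbb E_JR(V_J)\cdot\mathbb E_J\|z_J\|_2^2.\qquad∎$$
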